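\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mdframed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}{Open Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\pay}{pay}
\DeclareMathOperator{\debt}{debt}

\begin{document}

\title{Near-optimal sets of questions for Twenty Questions:\\
the exact exponent for every fixed slack}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the distributional Twenty Questions game, Alice uses Yes/No questions to identify one of $n$ objects, drawn from a distribution known to her. A set of questions is $r$-optimal if for every distribution it lets her come within $r$ of the expected cost of a Huffman code. Filmus and Mehalel characterized the exponential growth rate of the smallest $0$-optimal set. For $0<r<1$, Dagan et al.\ showed that the smallest size is polynomial, with an exponent roughly between $1/(4r)$ and $16/r$.

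We determine the exponent for every fixed $r>0$, as $n\to\infty$, and attain it with an explicit set of questions. For $r\geq1$ it is $1/(\lfloor r\rfloor+1)$. For $r<1$ it is always an integer: the least $m\geq1$ such that $2^{\lfloor\log_2m\rfloor+1}+m+1\geq1/r$.

In particular, $n^{1+o(1)}$ questions suffice to come within $1/4$ of Huffman's cost, whereas every smaller slack requires $\Omega(n^2)$ questions.
\end{abstract}

\section{Introduction}

In the distributional Twenty Questions game, Bob draws a secret element from a set $X_n$ of size $n$ according to a distribution $\pi$. Alice knows $\pi$, and finds the secret by asking whether it belongs to subsets of her choice. If all subsets are allowed, then the least expected number of questions, $\Opt(\pi)$, is achieved by Huffman's algorithm~\cite{Huffman}.

Suppose that Alice has to fix her set of allowed questions before she learns $\pi$. Dagan, Filmus, Gabizon and Moran~\cite{DFGM17,DFGM19} showed that $1.25^{n+o(n)}$ questions let her achieve $\Opt(\pi)$ for every $\pi$. Filmus and Mehalel~\cite{FM} gave a variational formula for the exact exponential rate, and deduced that $1.236^{n-o(n)}$ questions are always needed. Exact optimality is therefore expensive, which raises the following problem.

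\begin{mdframed}
How many allowed questions does Alice need in order to achieve cost at most $\Opt(\pi)+r$ for every distribution $\pi$?
\end{mdframed}

A set of questions with this guarantee is called \emph{$r$-optimal}, or is said to have \emph{prolixity} $r$. Let $u(n,r)$ be the minimum size of such a set. Dagan et al.~\cite{DFGM17} proved that for $0<r<1$, up to lower-order factors,
\[
(rn)^{1/(4r)}\lesssim u(n,r)\lesssim(rn)^{16/r}.
\]
For an integer $r\geq1$, their results place $u(n,r)$ between $\Omega(n^{1/(r+1)})$ and $O(n^{1/r})$.

We find the exponent for all fixed $r>0$. Define
\[
K(m)=2^{\lfloor\log_2m\rfloor+1}+m+1,\qquad
\theta(r)=\begin{cases}
\min\{m\geq1: K(m)\geq1/r\}&\text{if }0<r<1,\\
1/(\lfloor r\rfloor+1)&\text{if }r\geq1,
\end{cases}
\]
where $m$ ranges over the integers.

\begin{theorem}\label{thm:main}
For every fixed $r>0$, as $n\to\infty$,
\[
u(n,r)=n^{\theta(r)+o(1)}.
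\]
Furthermore, with implied constants depending on $r$:
\begin{enumerate}
\item $u(n,r)=\Omega(n^{\theta(r)})$.
\item If $r$ is neither $1/4$ nor an integer, then $u(n,r)\leq n^{\theta(r)}(\log n)^{O(1)}$.
\item If $r<1$ and $\theta(r)\notin\{1,2,4,8,\dots\}$, then $u(n,r)=\Theta(n^{\theta(r)})$.
\end{enumerate}
\end{theorem}

The first few values are:
\[
\begin{array}{c|ccccccc}
r&[2,3)&[1,2)&[\frac14,1)&[\frac17,\frac14)&[\frac18,\frac17)&[\frac1{13},\frac18)&[\frac1{14},\frac1{13})\\[2pt]\hline
\theta(r)&1/3&1/2&1&2&3&4&5
\end{array}
\]
As $r\to0$, the product $r\theta(r)$ oscillates, with lower limit $1/3$ and upper limit $1/2$, according to the position of $1/r$ between two powers of $2$. The rate found in~\cite{FM} for $r=0$ depends in a similar way on the position of $n$.

\paragraph{Where $K(m)$ comes from}
Let $\pi$ be almost uniform on $K=K(m)$ heavy elements, and give all other elements a tiny positive probability. An optimal tree keeps the light elements together. Its first question therefore separates a set of more than $m$ heavy elements from everything else, and $\Omega(n^{m+1})$ such questions are needed. Sending light elements to both sides costs an extra $1/K$. Theorem~\ref{thm:main} says that for $r<1/4$, no other distribution forces a larger exponent.

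\paragraph{Asking a question in installments}
Suppose that Alice wants to separate two elements from all the others, but cannot afford $n^2$ questions. She can test the first halves of their binary names in one question, and the second halves in a later question. The first test need not lengthen her strategy. She can fold it into a question which she asks anyway, provided that both answers lead to subtrees which have room for a few stray light elements.

Each question thus has a budget of bits, which it can spend on elements further down the tree. Room for stray elements is created by moving a leaf one level down. The core of the proof (Section~\ref{sec:top}) rearranges the top of an arbitrary Huffman tree so that all budgets are respected, at the cost of moving down one element in every $K$.

\paragraph{Relation to earlier work}
The lower bounds adapt arguments of Dagan et al.~\cite{DFGM17}, who also use a few heavy elements on a light background. Our main contribution is the upper bound. It borrows two devices from~\cite{DFGM17}. One is to reveal a name piece by piece. The other is to place light elements on a randomly rotated circle and penalize those lying on a cut, an idea inspired by the Gilbert--Moore code~\cite{GM}. We also use standard universal hashing~\cite{CW}. Strategies which ask only about small sets, one ingredient of our construction, are studied by Bruno and Vaccaro~\cite{BV}.

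\paragraph{Paper organization}
Section~\ref{sec:prelim} contains preliminaries, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:plans} defines our set of questions. Section~\ref{sec:upper} derives the upper bounds from two lemmas, which are proved in Sections~\ref{sec:deep} and~\ref{sec:top}. Open questions appear in Section~\ref{sec:open}.

\section{Preliminaries}\label{sec:prelim}

Logarithms are in base $2$. Throughout, $\nu=\lceil\log n\rceil$ and $\gamma=\nu^{-2}$.

\subsection{Decision trees}

A \emph{question} is a subset of $X_n$. A \emph{decision tree using $\mathcal Q$} is a binary tree whose internal nodes are labeled by questions from $\mathcal Q$, with outgoing edges labeled Yes and No. Each $x\in X_n$ follows its answers to a leaf, whose depth is denoted $T(x)$. The tree \emph{identifies} $Y\subseteq X_n$ if the elements of $Y$ reach distinct leaves. If $T$ identifies the support of $\pi$, its \emph{cost} is $\sum_x\pi(x)T(x)$. The minimum cost with unrestricted questions is $\Opt(\pi)$. Clearly $\Opt(\pi)\leq\nu$.

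A \emph{length assignment} on $Y$ is a map $\ell\colon Y\to\{0,1,2,\dots\}$ with $\sum_x2^{-\ell(x)}\leq1$. By Kraft's inequality, this is exactly the condition under which $Y$ can be placed at leaves of a binary tree at depths $\ell(x)$.

\subsection{Parameters}\label{sec:param}

For the upper bounds we fix $r>0$ and use the following notation.
\begin{itemize}
\item If $r<1$, let $m=\theta(r)$, and let $M=2^j$ satisfy $M\leq m<2M$. Put $K=K(m)=2M+m+1$, so that $4\leq K\leq4M$ and $1/K\leq r$. Put $\alpha_0=M$ and $r_0=1/(4M)$.
\item If $r\geq1$, let $k=\lfloor r\rfloor$. Put $m=0$, $\alpha_0=1/(k+1)$ and $r_0=k$.
\end{itemize}
In both cases $r_0\leq r$. We also fix a \emph{budget} $\alpha\geq\alpha_0$, and require that
\begin{equation}\label{eq:adm}
\alpha>\alpha_0\quad\text{or}\quad r>r_0.
\end{equation}

\section{Lower bounding $u(n,r)$}\label{sec:lower}

Part 1 of Theorem~\ref{thm:main} follows from the first lemma below when $r\geq1/4$, and from the second, with $m=\theta(r)-1$, when $r<1/4$.

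\begin{lemma}
For $n\geq2$ and $r\geq0$ we have $u(n,r)\geq\frac12n^{1/(\lfloor r\rfloor+1)}$.
\end{lemma}
\begin{proof}
Let $\mathcal Q$ be $r$-optimal, and let $\pi$ have full support with $\pi(x)=1-\epsilon$. Then $\Opt(\pi)\leq1+\epsilon n$. For small $\epsilon$, a tree of cost at most $\Opt(\pi)+r$ has $T(x)\leq\lfloor r\rfloor+1$. So every singleton is an intersection of $\lfloor r\rfloor+1$ sets, each a question or the complement of a question. Hence $(2|\mathcal Q|)^{\lfloor r\rfloor+1}\geq n$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $m\geq1$, $K=K(m)$, $r<1/K$ and $n>K$. Then $u(n,r)\geq\frac12\binom n{m+1}/\binom K{m+1}$.
\end{lemma}
\begin{proof}
Let $E(a)$ be the least total leaf depth of a binary tree with $a$ leaves. A tree attaining $E(a)$ has all its leaves on at most two consecutive levels, since otherwise moving a deepest leaf next to a shallowest one would improve it. In a tree with $a\geq1$ marked leaves and at least one unmarked leaf, the marked leaves have total depth at least $E(a)+1$, since pruning the unmarked leaves lifts some marked leaf.

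Let $\mathcal Q$ be $r$-optimal and mark a set $A$ of $K$ elements. Spread probability $1-\epsilon$ uniformly on $A$, and $\epsilon$ uniformly on the rest. Then $\Opt(\pi)\leq(E(K)+1)/K+\epsilon n$. As $rK<1$, for small $\epsilon$ there is a tree using $\mathcal Q$ which identifies $X_n$, and in which $A$ has total depth at most $E(K)+1$.

We may assume that its first question is nontrivial. Say that it splits $A$ into parts of sizes $a$ and $K-a$. Both are nonempty, since otherwise the total depth is at least $K+E(K)$. The total depth is at least $K+E(a)+E(K-a)\geq E(K)$, plus the number of sides containing unmarked elements. So one side is a subset of $A$, and $(a,K-a)$ is the split at the root of a tree attaining $E(K)$.

Write $M=2^{\lfloor\log m\rfloor}$. Since $K\leq4M$, such a tree has depth at most $\log(4M)$. Each side then has at most $2M$ leaves, and hence at least $K-2M=m+1$ leaves.

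Thus every $K$-set contains a question, or the complement of a question, of size at least $m+1$. Each such set lies in at most a $\binom K{m+1}/\binom n{m+1}$ fraction of the $K$-sets.
\end{proof}

\section{Plans and questions}\label{sec:plans}

\subsection{Plans}

\begin{definition}
A \emph{plan} for a set $H$ of elements is a full binary tree whose leaves are the elements of $H$, each appearing once, and possibly further leaves called \emph{outlets}. A node is \emph{wet} if its subtree contains an outlet, and \emph{dry} otherwise. A \emph{bundle} is the set of elements below a dry node whose parent is wet. An element is \emph{free} if it lies in a bundle of size at most $m$.

A node $v$ \emph{can pay} for an element $x$ if $x$ lies in the subtree of one child of $v$ and the other child is wet. A \emph{payment scheme} assigns amounts $\pay(v,x)\geq0$ to such pairs, with $\sum_x\pay(v,x)\leq\alpha$ for each $v$. The \emph{debt} of the plan is the minimum, over payment schemes, of
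\[
\sum_{x\text{ not free}}\max\Bigl(0,1-\sum_v\pay(v,x)\Bigr).
\]
A plan is \emph{wet} if its root is wet, and \emph{feasible} if it is wet and has debt $0$.
\end{definition}

Write $P\vee P'$ for the plan obtained by joining $P$ and $P'$ under a new root. If both are wet then the root can pay for every element, so
\begin{equation}\label{eq:join}
\debt(P\vee P')\leq\max(0,\debt P+\debt P'-\alpha).
\end{equation}
Replacing an outlet by a feasible plan does not increase the debt.

A \emph{chain of length $i\geq1$} consists of one element at depth $i$ and $i$ outlets. Its debt is at most $\max(0,1-i\alpha)$. To \emph{demote} an element is to replace it by a chain of length $1$.

\subsection{The set of questions}

Give each $x\in X_n$ a distinct \emph{name} $(x^{(0)},\dots,x^{(\nu-1)})\in\{0,1\}^\nu$. Let $F\in[\nu^4,2\nu^4]$ be a prime, and call the residues $0,\dots,F-1$ \emph{buckets}. For each residue $a$ we have a hash function $x\mapsto\sum_ix^{(i)}a^i\bmod F$. For random $a$, two given elements collide with probability at most $\nu^{-3}$.

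\begin{definition}
For a constant $s$, the set $\mathcal Q_s$ consists of all subsets of $X_n$ of size at most $m$, together with all \emph{hashed questions}. A hashed question is specified by:
\begin{itemize}
\item a hash function;
\item a default answer for each bucket, constant on each of at most $2s+1$ intervals of buckets;
\item for at most $s$ buckets, a \emph{pattern}, which prescribes the bits in an interval of positions of the name. The patterns have total length at most $\alpha\nu+s$.
\end{itemize}
An element gives the default answer of its bucket, unless the bucket has a pattern which its name does not match. In that case it gives the opposite answer.
\end{definition}

Everything except the bits of the patterns can be chosen in $\nu^{O(s)}$ ways. Therefore
\begin{equation}\label{eq:size}
|\mathcal Q_s|\leq O(n^m)+n^\alpha(\log n)^{O(1)}.
\end{equation}

\subsection{Carrying out a plan}

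Let $\ell$ be a length assignment on $Y$, and let $L$ be a positive integer. Call $x\in Y$ \emph{heavy} if $\ell(x)<L$, and \emph{light} otherwise. Let $H$ be the set of heavy elements, and put
\begin{equation}\label{eq:w}
w=2^L\Bigl(1-\sum_{x\in H}2^{-\ell(x)}\Bigr).
\end{equation}

\begin{lemma}\label{lem:round}
Fix $s$ and let $n$ be large enough. Suppose that no element has length exactly $L$. Let $P$ be a feasible plan for $H$ with at most $s$ leaves, in which $w$ of the outlets are designated as \emph{ports}. Then there are a random labeling of $P$ by questions from $\mathcal Q_s$, and random lengths $\ell'(y)\in\{\ell(y)-L,\ \ell(y)-L+2\}$ for the light elements, such that:
\begin{enumerate}
\item Every heavy element reaches its own leaf, and every light element reaches an outlet.
\item For each outlet, $\ell'$ is a length assignment on the elements of $Y$ reaching it.
\item If $y$ is light, $d(y)$ is the depth of its outlet, and $\bar d$ is the average depth of a port, then
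\[
\mathbb E[d(y)+\ell'(y)]\leq\bar d+\ell(y)-L+2\cdot2^{L-\ell(y)}+7\gamma.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Define the \emph{mass} of a light element to be $\kappa(y)=2^{L-\ell(y)}\leq1/2$. The total mass is at most $w\leq s$.

\paragraph{Choosing the hash function.}
A light element is \emph{stray} if it shares a bucket with a heavy element. We want three properties: the hash function is injective on $H$; the stray elements have total mass at most $\gamma$; and every bucket has mass at most $1$.

For a random hash function, the first property fails with probability at most $s^2\nu^{-3}$. By Markov's inequality, the second fails with probability at most $s^2/\nu$. If the third fails, then the sum of $\kappa(y)\kappa(y')$ over ordered pairs of distinct colliding elements is at least $1/2$, and this has probability at most $2s^2\nu^{-3}$. So at least half of the hash functions have all three properties, and we pick one of those uniformly. A light element $y$ is then stray with probability at most $2s\nu^{-3}$, and the expected mass of its bucket is at most $\kappa(y)+2s\nu^{-3}$.

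\paragraph{Assigning buckets to ports.}
If $w=0$ then there are no light elements, and we skip this step. Otherwise, identify the ports with the unit arcs of the circle $\mathbb R/w\mathbb Z$. Starting at a uniformly random point, lay out the buckets containing no heavy element, in order, as consecutive arcs whose lengths are their masses. Assign each of them to the port containing its midpoint. This port is uniformly distributed.

\emph{Mark} a bucket if its arc comes within $\gamma$ of an integer point. The probability of this is at most its mass plus $2\gamma$. Put $\ell'(y)=\ell(y)-L+2$ if the bucket of $y$ is marked, and $\ell'(y)=\ell(y)-L$ otherwise.

Consider one port. The unmarked buckets assigned to it lie inside its arc, and have total mass $\mu\leq1-2\gamma$. Each marked bucket assigned to it has at least half of its length inside the arc, so these have total mass at most $2(1-\mu)$. The sum of $2^{-\ell'(y)}$ over all these buckets is thus at most $\mu+(1-\mu)/2\leq1-\gamma$. Consequently every outlet has room for all the stray elements. Once we show that the other light elements reach their assigned ports, item 2 follows. So does item 3, since $d(y)\leq s$ for stray $y$, and $n$ is large.

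\paragraph{Choosing the questions.}
Fix a payment scheme with no debt. For each $x\in H$ which is not free, partition the $\nu$ positions of its name into intervals, one of length at most $\lceil\pay(v,x)\nu\rceil$ for each node $v$ paying for $x$.

If a child of $v$ forms a bundle of size at most $m$, label $v$ by that bundle. All other elements then go to the wet child. Note that such a node can pay only for free elements. Label any other internal node $v$ by the following hashed question.
\begin{itemize}
\item The bucket of a heavy element $x$ below $v$ is directed towards $x$. If $x$ is not free and $v$ pays for it, the bucket gets as its pattern the corresponding part of the name of $x$.
\item A bucket assigned to a port below $v$ is directed towards that port.
\item All remaining buckets are directed to one child, which is wet if $v$ is wet.
\end{itemize}
There are at most $w+1+2|H|\leq2s+1$ intervals, and the patterns have total length at most $\alpha\nu+s$. So the question belongs to $\mathcal Q_s$.

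Heavy elements reach their leaves, and light elements which are not stray reach their ports. A stray element $y$ initially follows the heavy element $x$ in its bucket. If $x$ is free, they part at the parent of the bundle of $x$. Otherwise, they part at the first pattern which $y$ fails to match; there is one, since the patterns on the path cover the whole name. In both cases $y$ moves to a wet node whose subtree does not contain $x$. From there it visits only wet nodes, and ends at an outlet.
\end{proof}

\section{Upper bounding $u(n,r)$}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Fix $r$ and $\alpha$ as in Section~\ref{sec:param}. There is a constant $s$ such that $\mathcal Q_s$ is $r$-optimal for all large enough $n$.
\end{theorem}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
We use~\eqref{eq:size}. If $r<1$ and $m>M$, choose $M<\alpha<m$, which gives $O(n^m)$ questions. In all other cases $\alpha_0=\theta(r)$, and $r=r_0$ only if $r$ is $1/4$ or an integer. Indeed, $m=M\geq2$ implies $r\geq1/(3M+1)>r_0$. Choose $\alpha=\alpha_0$ if $r>r_0$. Otherwise choose $\alpha=\alpha_0+\epsilon$ for an arbitrarily small $\epsilon>0$.
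\end{proof}

Theorem~\ref{thm:upper} follows from two lemmas. The first says that when all codewords are long, we can do strictly better than $r$.

\begin{lemma}\label{lem:deep}
There is $\eta>0$ such that the following holds for every large enough $g$, for $s$ large enough in terms of $g$, and for $n$ large enough. If $\ell$ is a length assignment on $Y\subseteq X_n$ with all lengths at least $g$, then there is a random decision tree $T$ using $\mathcal Q_s$ which identifies $Y$ and satisfies
\[
\mathbb E[T(x)]\leq(1+7\gamma)\ell(x)+r-\eta\qquad\text{for all }x\in Y.
\]
\end{lemma}

The second lemma deals with the top of the Huffman tree.

\begin{definition}
A \emph{sorted tree} of depth $L$ is an ordered full binary tree whose leaf depths are nondecreasing from left to right, the largest being $L$. The leaves of depth $L$ are outlets, called \emph{ports}. The other leaves are elements $x_1,x_2,\dots$, in this order, with weights $p_1\geq p_2\geq\dots>0$. We write $p(S)$ for the total weight of the elements in a subtree $S$.

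An \emph{adaptation} of a sorted tree $T$ is a random feasible plan for its elements, whose outlets include the ports of $T$, such that every port has expected depth at most $L$. Its \emph{loss} is the expectation of $\sum_ip_i\cdot(\text{depth of $x_i$ in the plan}-\text{depth of $x_i$ in $T$})$.
\end{definition}

\begin{lemma}\label{lem:top}
For every $g$ there is $\zeta>0$ such that the following holds, with $L_0=2^{g+1}+3$. Let $T$ be a sorted tree of depth $L\geq L_0$ with $p(T)\leq1$, in which $x_1$ has depth less than $g$ and $p_1\geq2^{-g}$. Let $\tau'$ be the total weight of its elements of depth at least $L_0$. Then $T$ has an adaptation with loss at most $r\,p(T)-\zeta\tau'$, whose size is bounded in terms of $r$ and $L$.
\end{lemma}

The savings $\eta$ and $\zeta$ will absorb the errors in Lemma~\ref{lem:round}. This is what lets us cover the values of $r$ at which $\theta$ jumps.

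\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\eta$ and $g$ from Lemma~\ref{lem:deep}, with $2^{1-g}\leq\eta/4$. Take $\zeta$ and $L_0$ from Lemma~\ref{lem:top}. Let $N=\lceil g/\min(\zeta,\eta/2)\rceil$ and $L_1=L_0+Ng$. Choose $s\geq2^{L_1}$ large enough for Lemma~\ref{lem:deep}, and for the plans of Lemma~\ref{lem:top} with $L\leq L_1$.

Given $\pi$, let $\ell$ be the lengths of an optimal tree on its support. Order the support so that probabilities are nonincreasing and lengths are nondecreasing. It suffices to find a random decision tree of expected cost at most $\Opt(\pi)+r$.

If all lengths are at least $g$, then Lemma~\ref{lem:deep} gives such a tree, since $7\gamma\Opt(\pi)\leq7/\nu\leq\eta$. If all lengths are less than $L_1$, then the support has at most $s$ elements. Some hash function is injective on it, and the optimal tree itself can be implemented by hashed questions without patterns.

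In the remaining case, $\ell(x_1)<g$. By optimality, no node of depth $\ell(x_1)+1$ has probability more than $\pi(x_1)$. These nodes and the shallower leaves partition the support into at most $2^g$ parts, so $\pi(x_1)\geq2^{-g}$.

Let $\tau=\pi(\{\ell\geq L_0\})$. Choose $L\in\{L_0+ig:0\leq i<N\}$ with $\pi(\{L\leq\ell<L+g\})\leq\tau/N$. Raise all lengths in $[L,L+g)$ to $L+g$, at a cost of at most $g\tau/N$. The heavy elements, together with $w>0$ ports as in~\eqref{eq:w}, form a sorted tree $T$ of depth $L$. Draw a plan from Lemma~\ref{lem:top} and carry it out by Lemma~\ref{lem:round}. The new lengths are at least $g$, so we can continue at each outlet by Lemma~\ref{lem:deep}.

The heavy elements lose at most $r\,p(T)-\zeta\tau'$. The light elements have total probability $\tau-\tau'$. As $\mathbb E[\bar d]\leq L$, the expected depth of a light element $y$ exceeds its raised length by at most
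\[
r-\eta+2^{1-g}+7\gamma\bigl(\ell(y)-L+g+3\bigr),
\]
where $\ell(y)$ is its original length. Subtrees of an optimal tree are optimal, so the $\pi$-weighted average of $\ell(y)-L$ over the light elements is at most $\nu$. For large $n$, the displayed quantity therefore has average at most $r-\eta/2$. Altogether, the expected cost is at most
\[
\Opt(\pi)+r+\frac{g\tau}N-\zeta\tau'-\frac\eta2(\tau-\tau')\leq\Opt(\pi)+r.\qedhere
\]
\end{proof}

\section{Long codewords}\label{sec:deep}

In this section we prove Lemma~\ref{lem:deep}. The \emph{excess} of a plan with $2^h$ elements is their average depth minus $h$. Joining two plans with $2^h$ elements each averages their excesses.

\begin{lemma}\label{lem:block}
For some $h\geq1$ there is a feasible plan with $2^h$ elements and excess less than $r$.
\end{lemma}
\begin{proof}
There is a wet plan $C_0$ with excess $r_0$ and debt at most $\alpha_0$. For $r\geq1$, take a chain of length $k$. For $r<1$, take a complete tree with $4M$ elements and demote one of them. Its only bundle of size more than $m$ has size $2M$, and the root can pay for half of it.

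Let $C_{i+1}=C_i\vee C_i$. The excess of $C_i$ is $r_0$, and by~\eqref{eq:join} its debt is at most $\max(0,\alpha-2^i(\alpha-\alpha_0))$. We define plans $C'_i$ by $C'_{i+1}=C'_i\vee C_i$, with a starting point depending on the case in~\eqref{eq:adm}.

If $r>r_0$, obtain $C'_0$ from $C_0$ by replacing every element by a chain of length $\lceil1/\alpha\rceil$. All $C'_i$ are feasible by~\eqref{eq:join}, and their excess tends to $r_0$.

If $\alpha>\alpha_0$, let $C'_1$ be the join of $C_0$ with a dry complete tree having the same number of elements. The excess of $C'_i$ is $(1-2^{-i})r_0<r$. For large $i$ the plan $C_i$ is feasible, so the debt of $C'_i$ drops by $\alpha$ at each further step until it vanishes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deep}]
Call the plan of Lemma~\ref{lem:block} a \emph{block}, and choose $0<\eta\leq r/2$ so that its excess is at most $r-2\eta$. Put $G=2^g$ and $\beta=2^{\lceil1/\alpha\rceil+h+1-g}$. We take $g$ so large that $\beta\leq1/6$.

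The strategy proceeds in rounds. In each round we pick $L$ uniformly from $\{G+1,\dots,2G\}$, and raise all lengths in $[L,L+g)$ to $L+g$. We build a plan as described next, carry it out by Lemma~\ref{lem:round}, and start a new round at each outlet reached by some element. All lengths remain at least $g$.

\paragraph{Building the plan.}
For each $d<L$, pack the elements of length $d$ into blocks, leaving fewer than $2^h$ of them. Order each block uniformly at random, and prescribe depth $d-h$ for its root. Put each leftover element in a chain of length $\lceil1/\alpha\rceil$, and prescribe depth $d-\lceil1/\alpha\rceil$ for its root. A block or chain rooted at depth $i$ has \emph{footprint} $2^{-i}$.

The chains have total footprint at most $\beta$. The blocks have total footprint at most $1$, and each has footprint at most $\beta$. If their total exceeds $1-\beta$, form $\lfloor1/(6\beta)\rfloor$ disjoint groups of blocks, each of footprint in $[2\beta,3\beta)$, and move a random group one level down. Each block moves with probability at most $12\beta$.

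The total footprint is now at most $1$. So the blocks and chains can be attached at their depths to a tree whose other leaves are outlets of depth less than $L$. The result is feasible. The sum of $2^{-\text{depth}}$ over the outlets outside the blocks is at least $w2^{-L}$. Expand these outlets into complete trees of outlets reaching depth $L$, and designate $w$ of the new leaves as ports. The size of this plan is bounded in terms of $g$, $r$ and $\alpha$.

\paragraph{Bounding the depth.}
Fix $x$, and follow the sum of its current depth and its current length. If $x$ begins a round with length $\ell$ and is light, then its next length is at most $\max(\ell-L,g)+2<\ell$. So it takes part in at most $\ell(x)$ rounds. The sum increases in three ways.
\begin{itemize}
\item Its length can be raised only if $G<\ell<2G+g$. After one such round the length is at most $G+g$, and after two it is at most $g+2\leq G$. Each such round contributes at most $g^2/G$ in expectation.
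\item A round in which $x$ is light contributes at most $2\cdot2^{L-\tilde\ell}+7\gamma$ in expectation, where $\tilde\ell$ is the raised length. We have $\tilde\ell-L\geq\ell'-2$, and the successive new lengths $\ell'$ are distinct integers, each at least $g$. So these contributions total at most $2^{4-g}+7\gamma\ell(x)$.
\item The round in which $x$ is heavy contributes at most $r-2\eta+12\beta$ in expectation.
\end{itemize}
For large $g$ we have $2g^2/G+2^{4-g}+12\beta\leq\eta$, which completes the proof.
\end{proof}

\section{The top of the Huffman tree}\label{sec:top}

In this section we prove Lemma~\ref{lem:top}.

\subsection{The case $r\geq1$}

Replace every element of $T$ by a chain of length $k$, which has debt at most $\alpha$. The loss is $k\,p(T)$. By~\eqref{eq:join}, a tree formed by joining wet plans of debt at most $\alpha$ is feasible as soon as one of them has debt $0$. Since $T$ has a port, the resulting plan is feasible.

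To obtain the saving, let $d<g$ be the depth of $x_1$ in $T$. Pick uniformly one of the at most $2^{g+1}$ nodes of $T$ at depth $d+2$, and let $S$ be its subtree. If $S$ is a leaf, do nothing. Otherwise, make the part of the plan coming from $S$ feasible on its own. It already is if $S$ contains a port. If not, lengthen the chain of its last element by one, at a cost of at most $p(S)/2$.

Now exchange this part with the outlet of depth $d+1$ in the chain of $x_1$. The debt of that chain does not increase, so the plan remains feasible, and $S$ has moved one level up. The expected saving is at least $2^{-g-2}\tau'$. This proves Lemma~\ref{lem:top} for $r\geq1$.

\subsection{The case $r<1$}

Here Lemma~\ref{lem:top}, with $\zeta=2^{-g}/(8K)$, is a consequence of the next lemma.

\begin{lemma}\label{lem:exact}
Every sorted tree $T$ has an adaptation with loss at most
\[
\frac{p(T)}K-\frac{\Delta(T)}{8K}.
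\]
Here $\Delta(T)$ is the minimum of $p_1$ and the total weight of the elements of depth at least $2p(T)/p_1+3$, and $\Delta(T)=0$ if $T$ has no elements. The adaptation has finitely many outcomes and depends only on the shape of $T$.
\end{lemma}

We first describe a procedure, the \emph{sweep}, which demotes roughly every $K$th element. Its count can be off by one, and we then correct this using randomness.

\subsection{The sweep}

In this subsection, the words ``child'', ``below'' and ``left'' refer to the original sorted tree $T$, except when we describe the rewiring. Let $t_d$ be the number of elements of depth at most $d$. Let $w_d\geq1$ be the number of nodes of depth $d$ which are not elements.

The \emph{size} $|v|$ of a node is the number of elements in its subtree, or $\infty$ if the subtree contains a port. Call $v$ \emph{small} if $|v|\leq m$, \emph{medium} if $m<|v|\leq2M$, and \emph{large} otherwise. Sortedness implies:
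\begin{quote}
$(*)$ If $|v|>2^i$ and $v'$ lies to the right of $v$ at the same depth, then no element in the subtree of $v'$ is within distance $i$ of $v'$.
\end{quote}
In particular, sizes are nondecreasing along each level. Moreover, a medium node with another medium node to its left is the root of a complete tree with $2M$ elements.

The sweep rewires edges between consecutive levels, so nodes keep their depths. At depth $e$ it has $W_e\geq1$ \emph{open} nodes. These are the rightmost nodes of that depth, and none of them is an element. Of these, $J_e\leq W_e-1$ hold one \emph{token} each. Initially the root is open and there are no tokens.

Suppose that the open nodes at depth $e$ have $a$ small, $b$ medium and $c$ large children. Thus $a+b+c=2W_e$ and $c\geq1$. We pass to depth $e+1$ as follows.
\begin{enumerate}
\item If $a\geq W_e$, \emph{close} the $W_e$ leftmost children and put $b'=0$. Otherwise, close all small children and the $b'=\min(\lfloor b/2\rfloor,J_e,W_e-a)$ leftmost medium children. The other children become open.
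\item Attach the closed children, with their subtrees, to distinct open nodes of depth $e$. Each medium one is attached to a node holding a token, and that token is spent. The open children fill the remaining places. A node which gets two open children is \emph{branching}. Each unspent token passes to an open child of its holder. Each branching node issues one new token, to a child which has none.
\item \emph{Demote} every open child which is an element; it ceases to be open. In step 2 we put these elements in places without tokens as far as possible. We then discard tokens only as needed to ensure $J_{e+1}\leq W_{e+1}-1$.
\end{enumerate}

If we stop at some depth and replace the open nodes by feasible plans, we obtain a feasible plan. Indeed, every node which was ever open is now wet. Elements in small closed subtrees are free, and so are demoted elements. Each element in a medium closed subtree receives $1/2$ from the new parent of that subtree, and $1/2$ from the branching ancestor which issued the token spent on it. No node pays more than $M\leq\alpha$.

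Let $B_d$ be the number of elements demoted at depths at most $d$.

\begin{lemma}\label{lem:sweep}
Run the sweep to depth $D\leq L$. Suppose that there is no $d<D$ with $w_d=1$ and $t_d\equiv-1\pmod K$. Then at every depth $d\leq D$ at which an element is demoted,
\begin{equation}\label{eq:count}
t_d\geq KB_d+(K-2)(w_d-1)-1.
\end{equation}
\end{lemma}
\begin{proof}
The number of branching nodes of depth less than $e$ is $Z_e=B_e+W_e-1$. Let $\lambda_e=Z_e-J_e$ be the number of tokens spent or discarded. Then $\lambda_e\geq B_e$ and $\lambda_{e+1}=\max(\lambda_e+b',B_{e+1})$.

For $e<D$, let $v_e$ be the leftmost child of an open node of depth $e$ which is not small. Let $\sigma_e$ be the number of elements preceding the subtree of $v_e$ in the order of the leaves. We prove~\eqref{eq:count} together with
\begin{equation}\label{eq:inv}
\sigma_e\geq K\lambda_e\qquad(e<D),
\end{equation}
by induction on the depth. At each depth we prove~\eqref{eq:count} first.

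\paragraph{Proof of~\eqref{eq:inv}.}
We have $\lambda_0=0$. For the step from $e$ to $e+1<D$, inequality~\eqref{eq:count} and the hypothesis of the lemma give $t_d\geq KB_d$ at each depth $d\leq e+1$ with a demotion. Hence $\sigma_{e+1}\geq t_{e+1}\geq KB_{e+1}$.

It remains to show that $\sigma_{e+1}\geq\sigma_e+Kb'$. This is clear if $b'=0$, because children of small nodes are small. If $b'\geq1$, then the first medium child is closed. The other medium children are complete, so their own children are small. Thus $v_{e+1}$ lies below a large child, and since $b\geq2b'$,
\[
\sigma_{e+1}-\sigma_e\geq(m+1)+2M(2b'-1)=K+4M(b'-1)\geq Kb'.
\]

\paragraph{Proof of~\eqref{eq:count}.}
Suppose that an element $x$ is demoted at depth $d$. Then all $w_d$ non-elements of depth $d$ are open, so $Z_d=B_d+w_d-1\geq1$. Inequality~\eqref{eq:count} is thus equivalent to
\[
t_d+2w_d-1\geq KZ_d.
\]
Let $e<d$ be the last depth before $d$ containing a branching node, and let $a,b,c,b'$ refer to the step from $e$ to $e+1$. Then $a+b'<W_e$, and so $b'=\min(\lfloor b/2\rfloor,J_e)$. At depth $e+1$ there are $b+c-b'\geq2$ open nodes, none of them small. Hence
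\begin{equation}\label{eq:Z}
Z_d=B_e+b+c-b'-1.
\end{equation}

The element $x$ is not below $v=v_e$. This is clear if $v$ is closed. Otherwise $v$ is the leftmost of at least two open nodes, and $d\geq e+2$. As no node of depth $e+1$ is branching, both children of $v$ are closed. Consequently $x$ lies to the right of the subtree of $v$, and all leaves of this subtree are elements of depth at most $d$. Since $|v|>m\geq2^j$, we get $d\geq e+j+2$.

Give value $1$ to each element of depth at most $d$, and value $2$ to each non-element of depth $d$. The total value is $t_d+2w_d$. The subtree of a node of depth at most $d$ has value at least $1$, and at least $2$ if the node is not an element. The elements preceding $v$ contribute $\sigma_e$, and the subtree of $v$ contributes $|v|$.

By $(*)$, every child to the right of $v$ has $2M$ descendants at distance $j+1$. For a medium child, all of them are elements. For a large child, not all of them are elements. For a large child other than the first one, none of them is an element, again by $(*)$. Therefore:
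\begin{itemize}
\item the first medium child, if any, contributes at least $m+1$, and each further one $2M$;
\item the first large child contributes at least $2M+1$, and each further one at least $4M$.
\end{itemize}
If $b\geq1$ then $(m+1)+2M(b-1)+2M\geq K\lceil b/2\rceil$, as $4M\geq K$. Using~\eqref{eq:inv}, we obtain for every $b\geq0$ that
\[
t_d+2w_d-1\geq K\bigl(\lambda_e+\lceil b/2\rceil+c-1\bigr).
\]
By~\eqref{eq:Z}, it remains to check that $\lambda_e+b'\geq B_e+\lfloor b/2\rfloor$. If $b'=\lfloor b/2\rfloor$, this follows from $\lambda_e\geq B_e$. If $b'=J_e$, then $\lambda_e+b'=B_e+W_e-1$, and the claim follows from $b\leq2W_e-1$.
\end{proof}

The elements demoted at depth $d$ are the last elements of that depth. So if the $i$th demoted element has depth $d$, then its index is
\[
t_d-(B_d-i)=Ki+(t_d-KB_d)+(K-1)(B_d-i).
\]
Since $K\geq4$, under the hypothesis of Lemma~\ref{lem:sweep} we conclude:
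\begin{quote}
$(**)$ The $i$th demoted element has index at least $Ki+1$, unless its depth $d$ satisfies $w_d=1$, $i=B_d$ and $t_d\in\{Ki-1,Ki\}$.
\end{quote}

\subsection{Correcting the count}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
We use induction on the number of elements. If there are none, then $T$ is its own adaptation. We will use the inequality
\begin{equation}\label{eq:avg}
\sum_{i=1}^Bp_{Ki+1}\leq\frac{p_2+\dots+p_{KB+1}}K.
\end{equation}

If $w_d\geq2$ for all $1\leq d\leq L$, run the sweep to depth $L$, where the open nodes are the ports. By $(**)$ and~\eqref{eq:avg}, the loss is at most $(p(T)-p_1)/K$, as required.

Otherwise, let $d\geq1$ be the least depth with $w_d=1$. Note that $d<L$, since $w_L$ is even. Let $U$ be the subtree of the unique non-element of depth $d$, and run the sweep to depth $d$. Put $t=t_d\geq1$, $B=B_d$ and $q=p(U)$. If the exception in $(**)$ does not occur, replace $U$ by the adaptation given by induction. The loss is again at most $(p(T)-p_1)/K$.

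From now on, $x_t$ is demoted at depth $d$ and $t\in\{KB-1,KB\}$. The other demotions cost at most $A=\sum_{i<B}p_{Ki+1}$. Put $\xi=t/K-(B-1)\in\{1-1/K,1\}$. By~\eqref{eq:avg},
\begin{equation}\label{eq:seg}
A+\xi p_t\leq\frac{p(T)-q-(p_1-p_t)}K.
\end{equation}

\paragraph{Two ways to accommodate $U$.}
We claim that there is a number $q'$, at least the total weight of the elements of depth at least $d+3$, such that the elements and ports of $U$ can be arranged in each of the following ways. Depths and losses are measured relative to $T$.
\begin{enumerate}
\item[(I)] In two random feasible plans rooted at depths $d$ and $d+1$, with loss at most $-q'/8$, and with each port at expected depth at most $L-3/8$.
\item[(II)] In one random feasible plan rooted at depth $d$, with loss at most $q'/K$, and with each port at expected depth at most $L$.
\end{enumerate}

First, we turn every subtree $S$ of $U$ which is not a single element into a random feasible plan $S^*$ with loss at most $p(S)/2$. If $S$ contains a port, induction gives an adaptation with loss at most $p(S)/K\leq p(S)/4$. If $S$ has no port, demote its last element. When $S$ has two or three elements, all bundles are now singletons and we are done. When it has at least four, the demotion costs at most $p(S)/4$. We then split the new outlet into two auxiliary ports, obtaining a sorted tree, and apply induction. This costs at most another $p(S)/4$.

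Suppose that $U=S\vee R$, where $S$ is not an element. Note that $R$ contains a port. Put $q'=q$, and use $U^*$ for (II). For (I), with probability $5/8$ root $S^*$ at depth $d$ and $R^*$ at depth $d+1$, and otherwise do the opposite. Each port moves up by at least $3/8$ in expectation, and the loss is at most
\[
\Bigl(\frac12-\frac58\Bigr)p(S)+\Bigl(\frac14-\frac38\Bigr)p(R)=-\frac{q'}8.
\]

Otherwise $U=x\vee(S\vee R)$ for an element $x$. If $S$ is not an element, put $q'=p(S)+p(R)$. For (I), root $x\vee R^*$ at depth $d$ and $S^*$ at depth $d+1$; for (II), use $x\vee(S\vee R)^*$. If $S$ is an element, put $q'=p(R)$. For (I), root $x\vee R^*$ at depth $d$, and a chain of length $1$ containing $S$ at depth $d+1$; for (II), use $x\vee(S\vee R^*)$. In both versions of (I), the subtrees counted in $q'$ move one level up, and they contain all the ports. The loss is thus at most $-q'/2$. This proves the claim.

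\paragraph{The first option.}
The sweep left an open node at depth $d$, and an outlet at depth $d+1$ next to $x_t$. Replace them by the two plans in (I). The total loss is at most $A+p_t-q'/8$.

\paragraph{The second option.}
This option is needed only when $t=KB-1$. We have $w_{d-1}\geq2$, since otherwise the only element of depth $d$ would have been closed. So there are at least three elements of depth $d$. Let $T'$ be the sorted tree in which the first of them moves to depth $d-1$, while $x_t$ and $U$ move one level down. These changes preserve the Kraft sum. The only non-element of depth $d$ in $T'$ is the root of $x_t\vee U$.

Let $t'_e,w'_e$ be the parameters of $T'$. For $1\leq e\leq d-2$ we have $w'_e=w_e\geq2$. Also $t'_d=t-1$, and if $w'_{d-1}=1$ then $t'_{d-1}=t-2$. As $K\geq4$, neither $t-1$ nor $t-2$ is congruent to $0$ or $-1$ modulo $K$. So Lemma~\ref{lem:sweep} applies to the sweep of $T'$ to depth $d$, and the exception in $(**)$ does not occur. All indices involved are less than $KB$, so the demotions cost at most $A$.

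Replace the open node by the join of $x_t$ and the plan in (II). The element moved up is at least as heavy as $x_t$, so the total loss relative to $T$ is at most $A+q+q'/K$. Each port has expected depth at most $L+1$.

\paragraph{Mixing the options.}
Use the first option with probability $\xi\geq1-1/K\geq3/4$, and the second otherwise. Each port has expected depth at most $L-\frac34\cdot\frac38+\frac14<L$. By~\eqref{eq:seg}, the loss is at most
\begin{align*}
A+\xi\Bigl(p_t-\frac{q'}8\Bigr)+(1-\xi)\Bigl(q+\frac{q'}K\Bigr)
&\leq\frac{p(T)-(p_1-p_t)}K-\frac{q'}K\Bigl(\frac{K-1}8-\frac1K\Bigr)\\
&\leq\frac{p(T)}K-\frac{p_1-p_t}K-\frac{q'}{8K}.
\end{align*}
If $p_t\leq p_1/2$ then we are done, since $\Delta(T)\leq p_1$. Otherwise $t<2p(T)/p_1$. The tree $T$ truncated at depth $d$ has $t+1$ leaves, so $d\leq t$. Hence $q'\geq\Delta(T)$, and we are done as well.
\end{proof}

\section{Open questions}\label{sec:open}

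\begin{question}
Is $u(n,r)=\Theta(n^{\theta(r)})$ for every fixed $r>0$?
\end{question}
\begin{description}
\item[Notes] Theorem~\ref{thm:main} gives this when $r<1$ and $\theta(r)$ is not a power of $2$. In the other cases our hashed questions use the whole budget, and the choice of hash function and buckets costs an additional factor. The case $r=1/4$ seems the most delicate.
\end{description}

\begin{question}
Is $\log u(n,r)=(1+o(1))\,\theta(r)\log(rn)$ whenever $r\to0$ and $rn\to\infty$?
\end{question}
\begin{description}
\item[Notes] Lemma~\ref{lem:lower} gives the lower bound in this entire range. Our upper bound is proved only for fixed $r$, and the constant $s$ grows very quickly with $1/r$. A positive answer would connect Theorem~\ref{thm:main} to the exponential regime studied in~\cite{FM}.
\end{description}

\begin{question}
What is the exponent for questions with $d>2$ possible answers?
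\end{question}

\end{document}
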